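# How Well Can One Learn without Counterfactuals? The Worst-Case Regret of Monotone Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a decision maker who draws i.i.d. payoffs in $[0,1]$ from finitely many actions and observes only the payoff of the action she chooses. She adds an affine function of this payoff to that action's propensity, and her choice probabilities are a fixed function of the propensities. We require this function to be anonymous and monotone, meaning that the odds of an action against any other increase with its propensity. We construct a Lipschitz continuous rule of this kind whose worst-case regret after $T$ periods is $O(T^{2/3}(\log T)^{1/3})$. We prove that no anonymous monotone rule has regret of smaller order, provided that there are two actions or that a zero payoff leaves propensities unchanged. In comparison, proportional choice has worst-case regret at least of order $T/\log T$, while a monotone rule tuned to a known horizon achieves $O(\sqrt{T\log T})$.

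JEL Classification: C44, D83.

Keywords: Reinforcement Learning, Counterfactuals, Minimax Regret, Monotonicity, Bandit Problems.

## 1 Introduction

This paper asks how well a decision maker can do if all she remembers about each action is how much it has been reinforced. A consumer, for instance, may recall how much satisfaction each brand has given her in total without recalling how often she bought it. A large total may then reflect either quality or habit. She never sees what the other brands would have delivered, so the way she turns these totals into choices determines what she learns.

Mengel and Rivas (2010, 2012) give an axiomatic foundation for such behavior. They separate learning into an updating rule and a choice rule. Their axioms on updating lead to cumulative reinforcement, and their axioms on choice are satisfied by the proportional rule of Roth and Erev (1995). In section 5.2 of the 2010 paper they ask which anonymous, monotone and Lipschitz continuous choice rule has the right degree of caution. Comparing long-run choice probabilities, they argue in favor of the proportional rule.

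We take up this question with a criterion suited to an agent who knows neither her environment nor how long she will face it. Her *regret* is the expected payoff she loses over $T$ periods by not always choosing the best action. We evaluate it in the worst i.i.d. environment with payoffs in $[0,1]$, and the same rule must serve for every $T$. Monotonicity is imposed on odds, which for two actions is exactly the axiom of Mengel and Rivas.

Our main results identify the optimal order of regret as
$$f(T)=T^{2/3}(\log T)^{1/3}.$$
Theorem 1 shows that every anonymous monotone rule has regret at least a positive multiple of $f(T)$ for infinitely many $T$. It holds with two actions, and with any number of actions if a zero payoff gives no reinforcement. Theorem 2, which needs neither restriction, constructs an anonymous, monotone and Lipschitz continuous rule with regret $O(f(T))$.

Proportional choice, which loses at least a multiple of $T/\log T$, is therefore far from optimal. In the cases covered by Theorem 1, however, no anonymous monotone rule reaches the order $\sqrt T$ available to an unrestricted learner. Almost all of this gap disappears if the horizon is known.

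The idea behind the lower bound is as follows. An agent needs about $d^{-2}$ trials to discover that an action is worse by $d$, and these trials raise its propensity. Compare her with a second agent, for whom the action is slightly better but who has neglected it through bad luck. Under a monotone rule the second agent cannot overtake the first in her use of the action for about $d^{-3}$ periods. Hence, whenever the rule brings the second agent back to the action, it brings the first one back too. The resulting loss is $d^{-2}$ at time $T=d^{-3}$. The logarithm comes from comparing several time scales at once. Our optimal rule keeps this loss small by bringing neglected actions back very rarely and very gradually.

Earlier work on reinforcement with unobserved counterfactuals mostly concerns convergence, and its speed, for particular rules in a fixed environment. See Rustichini (1999), Beggs (2005), Lamberton, Pagès and Tarrès (2004), and Lamberton and Pagès (2008). For unrestricted learners the minimax order is $\sqrt T$, whether or not the horizon is known (Vogel, 1960; Auer et al., 2002; Degenne and Perchet, 2016). We know of no earlier determination of the minimax order over monotone choice rules of cumulative propensities. Section 5.3 contains further comparisons.

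Section 2 describes the model and the axioms. Section 3 proves the lower bound, and section 4 constructs the rule that attains it. Section 5 considers other procedures, and section 6 concludes.

## 2 The Model

In each period $t=0,1,\dots$ the decision maker picks an action $a_t\in\{1,\dots,n\}$, where $n\ge2$. An *environment* $\nu$ assigns to each action $i$ a payoff distribution on $[0,1]$ with mean $\pi_i^e$. Payoffs are independent over time, and only the payoff $\pi_t$ of the chosen action is observed.

Propensities $\theta^t\in(0,\infty)^n$ start at a given $\theta^0$. They follow the updating rule in Proposition 1 of Mengel and Rivas (2010):
$$\theta_i^{t+1}=\theta_i^t+\mathbf 1\{a_t=i\}\,\xi_t,\qquad \xi_t=\lambda\pi_t+\rho,$$
with $\lambda>0$ and $\rho\ge0$. We choose the unit of propensity so that $\lambda+\rho=1$. Thus $\xi_t\in[0,1]$. The case $\rho=0$ is ordinary cumulative payoff reinforcement.

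A *choice rule* $p$ maps propensities to probability vectors, and $a_t$ is drawn from $p(\theta^t)$. We consider three axioms.

**Axiom 1 (Anonymity).** *Permuting the propensities permutes the choice probabilities in the same way.*

**Axiom 2 (Monotonicity).** *All choice probabilities are positive, and $p_i/p_j$ is strictly increasing in $\theta_i$ for all $j\ne i$.*

**Axiom 3 (Lipschitz Continuity).** *The function $p$ is Lipschitz continuous.*

Mengel and Rivas require $p_i$ to be strictly increasing in $\theta_i$. For $n=2$ this is equivalent to Axiom 2. For $n\ge3$, Axiom 2 implies their requirement. Conversely, it follows from their requirement together with the property stated in their Lemma 3, that $p_j$ decreases in $\theta_i$ for $j\neq i$.

The *worst-case regret* of $p$ after $T$ periods is
$$R_T(p)=\sup_\nu\ E\sum_{t<T}\Big(\max_i\pi_i^e-\pi_{a_t}^e\Big).$$
A rule is *efficient* if, in every environment, the probability of choosing each action with a less than maximal mean tends to zero almost surely.

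## 3 A Lower Bound on Regret

In this section we show that $R_T(p)=o(f(T))$ is incompatible with Axioms 1 and 2 when $n=2$ or $\rho=0$. The five lemmas below concern $n=2$ and a rule satisfying these two axioms.

Write $(x_t,y_t)$ for the propensities, and label the actions so that $y_0\ge x_0$. The probability $q(x,y)$ of action 2 decreases in $x$ and increases in $y$. Let $N_t$ be the number of choices of action 2 before period $t$.

For $|\delta|\le1/4$, let $P_\delta$ be the law of the process when payoffs are Bernoulli, with mean $1/2$ for action 1 and $1/2+\delta$ for action 2. Let $R_T$ be the largest regret over these environments. For $0\le\delta\le1/4$,
$$R_T\ge\delta\,E_{-\delta}N_T,\qquad R_T\ge\delta\,E_\delta(T-N_T).\tag{1}$$

We also use auxiliary processes. A *run* starts at $(x_0,y_0)$ or $(y_0,x_0)$ and follows $q$. Its payoffs are Bernoulli with deterministic means $1/2+\delta_{i,t}$, which may vary over time. Its *bias up to $T$* is $\sum_{t<T}\max_i|\delta_{i,t}|$. A *delayed run* is forced to choose action 1 in its first $t_0$ periods. It updates as usual, and follows $q$ afterwards.

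Throughout the section, $\kappa=1/100$. Our first lemma says that a large lead is very unlikely to be lost, even to an independent process.

**Lemma 1.** *Let $s\le T$ and $y_0\le\kappa s$. Let $N$ be the count of a run, and $N'$ the count of an independent, possibly delayed, run. If both have bias up to $T$ at most $\kappa s$, then*
$$\Pr\big(N_s-N'_s\ge s/6,\ N_T\le N'_T\big)\le12\exp\big(-\kappa^2s^2/(2T)\big).$$

*Proof.* Let $m=\rho+\lambda/2\ge1/2$. Let $I_t$ indicate that action 2 is chosen at $t$, and let $q_t$ be its conditional probability. For each run, the sums
$$\sum_{u<t}(I_u-q_u),\qquad\sum_{u<t}I_u(\xi_u-m-\lambda\delta_{2,u}),\qquad\sum_{u<t}(1-I_u)(\xi_u-m-\lambda\delta_{1,u})$$
are martingales with increments bounded by 1. By the maximal Azuma–Hoeffding inequality, all six stay in $[-\kappa s,\kappa s]$ until $T$, except with at most the stated probability. Suppose that they do. Then for both runs and all $t\le T$,
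$$|y_t-mN_t|\le3\kappa s,\qquad|x_t-m(t-N_t)|\le3\kappa s.$$
Hence $N_t-N'_t\ge12\kappa s$ implies $y_t\ge y'_t$ and $x_t\le x'_t$, and so $q_t\ge q'_t$. The last inequality also holds during a delay, when $q'_t=0$.

If $N_s-N'_s\ge s/6$, induction on $t\in[s,T]$ using the first martingale of each run gives
$$N_t-N'_t\ge s/6-4\kappa s\ge12\kappa s.$$
In particular, $N_T>N'_T$. $\square$

Next we record a consequence of symmetry and a standard change of measure.

**Lemma 2.** *(a) $P_0(N_t\ge t/2)\ge1/2$ for all $t$.*

*(b) Let $H$ be the law of a run that differs from $P_\delta$ only in the mean of action 2 during the first $Y$ periods, and by at most $\zeta$. Put $K=\exp(16\zeta^2Y/3)$. Then for every event $F$,*
$$P_\delta(F)\ge H(F)^2/K,\qquad|H(F)-P_\delta(F)|\le\sqrt{K-1}.$$

*Proof.* (a) Take two runs with all means equal to $1/2$, the first from $(x_0,y_0)$ and the second from $(y_0,x_0)$. In each period use the same uniform variable for their choices and the same payoff. If $x_t\le x'_t$ and $y_t\ge y'_t$, then either they choose alike, or the first chooses action 2 and the second action 1. Both inequalities therefore persist, and $N_t\ge N'_t$. By Anonymity, $N'_t$ has the law of $t-N_t$. Thus $P_0(N_t\ge t/2)\ge P_0(N_t\le t/2)$.

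(b) The likelihood ratio $dH/dP_\delta$ is a product of $Y$ factors. Each has conditional second moment at most $1+\zeta^2/(1/4-\delta^2)\le1+16\zeta^2/3$. So the ratio has mean 1 and second moment at most $K$. Both claims follow from the Cauchy–Schwarz inequality. $\square$

For integers $Y\ge3$ define
$$\Delta(Y)=\frac1{20}\sqrt{\frac{\log Y}{Y}}.$$

**Definition 1.** *$Y$ is a splitting time if $P_{-\Delta(Y)}(N_Y\ge Y/3)<1/4$.*

At a splitting time the rule has already turned away from action 2 on rather weak evidence. The next three lemmas assume, with a view to a contradiction, that
$$R_T=o(f(T)).\tag{2}$$
We first show that, after such a decision, the rule must tolerate small payoff differences for a long time.

**Lemma 3.** *Assume (2), and let $(\alpha,\beta)$ be $(1.49,\,0.52)$ or $(1.7,\,0.72)$. For every sufficiently large splitting time $Y$, with $s=\lfloor Y^\alpha\rfloor$,*
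$$P_{-d}(N_s\ge s/3)\ge1/4\quad\text{for all }0\le d\le Y^{-\beta}.$$

*Proof.* Suppose that the inequality fails for some $d$. All estimates below are uniform in $d$ as $Y\to\infty$. Since $d^2Y\to0$, Lemma 2 gives $P_{-d}(N_Y\ge Y/2)\ge1/2-o(1)$. Therefore
$$P_{-d}(N_Y\ge Y/2,\ N_s<s/3)\ge1/5.\tag{3}$$

Put $\delta=Y^{-\beta}$. Let $H$ be the law of the run from $(x_0,y_0)$ that has the means of $P_{-\Delta(Y)}$ before period $Y$ and those of $P_\delta$ afterwards. Both $H$ and $P_{-d}$ have bias up to $s$ at most $Y\Delta(Y)+\delta s=o(Y)$, and $Y^2/s\to\infty$. Lemma 1 at the times $Y$ and $s$, together with (3), gives
$$H(N_Y<Y/3,\ N_s\ge s/3)=o(1).$$
As $Y$ is a splitting time, it follows that $H(N_s<s/3)\ge3/4-o(1)$.

Now let $T=\lfloor\kappa s/(2\delta)\rfloor$. The bias of $H$ up to $T$ is at most $\kappa s$, and $s^2/T\to\infty$. Take two independent copies of $H$ and exchange the labels of the actions in one of them. By Anonymity, the relabeled copy is a run, with count $t-N_t$.

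Suppose that both original copies satisfy $N_s<s/3$ and $N_T\ge T/2$. Then the relabeled copy leads the other by more than $s/3$ at time $s$, and has no lead at time $T$. Lemma 1 thus gives
$$H(N_s<s/3,\ N_T\ge T/2)^2=o(1).$$
Hence $H(N_T<T/2)\ge1/2$.

Apply Lemma 2(b) with $\zeta=2\Delta(Y)$, so that $K\le Y^{0.06}$. We obtain $P_\delta(N_T<T/2)\ge Y^{-0.06}/4$. By (1), $R_T$ is at least a constant times $Y^{\alpha-0.06}$. However, $f(T)=Y^{2(\alpha+\beta)/3+o(1)}$, and $\alpha-0.06>2(\alpha+\beta)/3$ for both pairs. This contradicts (2). $\square$

Let $Y(T)$ be the least integer $Y\ge3$ with $\Delta(Y)T\le\kappa Y$, that is, with $Y^3/\log Y\ge25T^2$. Put $d(T)=\Delta(Y(T))$. Then $d(T)$ is nonincreasing, and both $Y(T)$ and $Td(T)$ are of exact order $f(T)$.

**Definition 2.** *An integer $s$ blocks an integer $T$ if $T^{0.6}\le s<T$ and there is $d\ge d(T)$ such that $dT\le\kappa s$ and $P_{-d}(N_s\ge s/3)\ge1/4$.*

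Write $P'_\delta$ for the delayed version of $P_\delta$. If $s$ blocks $T$, an agent who neglects action 2 at time $s$ is very unlikely to have returned to it by time $T$.

**Lemma 4.** *Assume (2). If $T$ is sufficiently large and $s$ blocks $T$, then for every delay $t_0$ and every $0\le\delta\le d(T)$,*
$$P'_\delta(N_s\le s/6,\ N_T>T/6)\le60\exp(-\kappa^2T^{0.2}/2).$$

*Proof.* Take $d$ from Definition 2. By (1), (2) and Markov's inequality,
$$P_{-d}(N_T>T/6)\le\frac{6R_T}{Td(T)}\le\frac1{20}$$
for large $T$. Thus $P_{-d}(N_s\ge s/3,\ N_T\le T/6)\ge1/5$. Now apply Lemma 1 to independent runs with laws $P_{-d}$ and $P'_\delta$. Both have bias up to $T$ at most $dT\le\kappa s$. $\square$

Let $\mathcal S(t_0)$ be the smallest set of integers that contains $1,\dots,t_0$ and every integer blocked by one of its elements.

**Lemma 5.** *Assume (2). If $t_0$ is sufficiently large, then $\mathcal S=\mathcal S(t_0)$ is unbounded.*

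*Proof.* Call an integer $b\ge t_0$ *full* if $\mathcal S$ contains every integer in $[b^{0.65},b]$. Clearly $t_0$ is full. If $\mathcal S$ is bounded, there is a largest full integer $b$, and then $b+1\notin\mathcal S$.

The integer $Y=Y(b+1)=b^{2/3+o(1)}$ belongs to $\mathcal S$. It must be a splitting time, since otherwise it would block $b+1$ with $d=\Delta(Y)$. The integer $s_1=\lfloor Y^{1.49}\rfloor$ also lies in $[b^{0.65},b]$, and so belongs to $\mathcal S$.

For an integer $T\in[Y^{1.6},Y^{2.5}]$, take $d=T^{-1/3}Y^{0.01}$, which exceeds $d(T)$. There are two cases.

* If $T\le Y^{2.2}$, then $d\le Y^{-0.52}$ and $dT\le Y^{1.48}\le\kappa s_1$. By Lemma 3, $s_1$ blocks $T$. In particular, $s_2=\lfloor Y^{1.7}\rfloor\in\mathcal S$.
* If $T>Y^{2.2}$, then $d\le Y^{-0.72}$ and $dT\le Y^{1.68}\le\kappa s_2$. By Lemma 3, $s_2$ blocks $T$.

So $\mathcal S$ contains every integer in $[Y^{1.6},Y^{2.5}]$. Since $2.5\times0.65>1.6$, the integer $\lfloor Y^{2.5}\rfloor$ is full. It exceeds $b$, a contradiction. $\square$

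We can now state the first main result.

**Theorem 1.** *Suppose that $n=2$ or $\rho=0$. For every $\theta^0$ and every choice rule $p$ satisfying Axioms 1 and 2,*
$$\limsup_{T\to\infty}\frac{R_T(p)}{T^{2/3}(\log T)^{1/3}}>0.$$
*This remains true if payoffs are restricted to $\{0,1\}$.*

*Proof.* First let $n=2$, and assume (2). Fix $t_0$ so large that Lemma 5 holds, Lemma 4 applies to all $T>t_0$, and the bounds in Lemma 4 sum to at most $1/2$ over $T>t_0$.

For $T\in\mathcal S(t_0)$ with $T>t_0$, there is a chain $T_0\le t_0<T_1<\dots<T_l=T$ in which each term blocks the next. Take $\delta=d(T)$, so that $\delta\le d(T_j)$ for every $j$. Under $P'_\delta$ we have $N_{T_0}=0$. Lemma 4 and a union bound along the chain give
$$P'_\delta(N_T\le T/6)\ge1/2.$$

As long as only action 1 has been chosen, Monotonicity implies that it has probability at least $c_0=1-q(x_0,y_0)>0$. Hence $P_\delta(F)\ge c_0^{t_0}P'_\delta(F)$ for every event $F$. By (1),
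$$R_T\ge\tfrac5{12}\,c_0^{t_0}\,Td(T).$$
This holds for arbitrarily large $T$ with $t_0$ fixed. Since $Td(T)$ is of order $f(T)$, it contradicts (2).

Now let $n\ge3$ and $\rho=0$. Give actions 1 and 2 the payoffs of $P_\delta$, and give all others payoff zero, so that their propensities never change. Observe the process only in the periods when action 1 or 2 is chosen. Almost surely there are infinitely many such periods. The observed process is a two-action process with rule $q=p_2/(p_1+p_2)$, which satisfies Axioms 1 and 2.

The number of mistakes in its first $T$ periods is at most the number of periods before $T$ in which the original process does not choose the best action. Each of the latter costs at least $|\delta|$. So $R_T(p)$ is at least the two-action regret $R_T$, and the result follows. $\square$

### 3.1 Discussion on the Axioms

Theorem 1 uses no continuity. It also does not use the Boundedness axiom of Mengel and Rivas, which bounds ratios of probabilities by a multiple of ratios of propensities. We do not impose Boundedness anywhere in this paper.

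With two actions, a calendar does not help the decision maker. Suppose that she uses a different rule $q_t$ in each period, each satisfying Axioms 1 and 2. Every comparison above is between processes in the same period. The proof therefore goes through unchanged, with $c_0=\min_{t<t_0}(1-q_t(x_0,y_0))$.

## 4 An Optimal Choice Function $p^*$

We now construct a rule that attains the order $f(T)$. It compares each propensity with the largest one, $M=\max_j\theta_j$, and has the form
$$p_i(\theta)=\frac{w_i}{\sum_jw_j},\qquad w_i=\frac{h(M,\theta_i)}{1+e^{-\theta_i}}.\tag{4}$$
The factor $1/(1+e^{-\theta_i})$ serves only to make monotonicity strict. Call $h$ *admissible* if it is Lipschitz continuous, takes values in $(0,1]$, satisfies $h(x,x)=1$, and is nonincreasing in its first argument and nondecreasing in its second.

Our function $h$ consists of a sequence of *waves*. Wave $k$ offers a small weight to every action and raises this weight slowly with the action's propensity. It withdraws the weight if that propensity falls behind the schedule that a best action would follow.

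The scales of the waves are given, for $k\ge1$, by
$$B_1=e^{10},\qquad L_k=\tfrac12(\log B_k)^2,\qquad Z_k=e^{L_k},\qquad B_{k+1}=Z_k^{12}.$$
Thus $B_k\le Z_k$ and $L_{k+1}=72L_k^2$. The weight and the schedule are
$$g_k(y)=\min\Big\{1,\ \exp\Big(1-\frac{L_k}{\log\max\{y,B_k\}}\Big)\Big\},\qquad G_k(y)=\int_0^y\frac{dz}{g_k(z)}.$$
The function $g_k$ is nondecreasing. It equals $eB_k^{-1/2}$ up to $B_k$ and equals 1 from $Z_k$ on. In particular,
$$1/g_k\le\sqrt{B_k},\qquad G_k(y)\le y+Z_k^{3/2}.\tag{5}$$

Let $\ell_k=36L_{k+1}$ and $\eta_k(x)=20\sqrt{\ell_k(x+\ell_k)}$. The tolerance for bad luck is
$$b_k(x)=4\eta_k(x)+4\sqrt{B_k}\,\eta_k(\min\{x,Z_k\}).$$
It exceeds 1, is concave in $x$, and increases in both $x$ and $k$.

Finally, let $\varphi(z)=\min\{1,\max\{2-z,0\}\}$, and set
$$h_0(x,y)=\varphi(x-y),\qquad h_k(x,y)=g_k(y)\,\varphi\Big(\frac{x-G_k(y)}{b_k(x)}\Big),\qquad h^*=\sup_{k\ge0}h_k.$$
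The rule $p^*$ is (4) with $h=h^*$. We first check the axioms.

**Lemma 6.** *If $h$ is admissible, then (4) satisfies Axioms 1–3. The function $h^*$ is admissible.*

*Proof.* Anonymity is clear, and Lipschitz continuity follows from $\sum_jw_j\ge1/2$. While $\theta_i$ is below another propensity, raising it leaves $M$ unchanged and weakly raises $h(M,\theta_i)/h(M,\theta_j)$. Once $\theta_i=M$, this ratio is $1/h(\theta_i,\theta_j)$, which is again nondecreasing. The remaining factor in $w_i/w_j$ increases strictly. This gives Axiom 2.

We have $h^*\le1$ and $h_0(x,x)=1$. Also $h^*>0$, because $b_k(0)\to\infty$. Each $h_k$ is nondecreasing in $y$. For $x\le G_k(y)$ the factor $\varphi$ equals 1. For $x>G_k(y)$ its argument is the product of $1-G_k(y)/x$ and $x/b_k(x)$. Both are positive and nondecreasing in $x$, the latter by concavity. So $h_k$ is nonincreasing in $x$.

Lastly, almost everywhere we have $0\le g_k'\le1$, $g_kG_k'=1$ and $0\le b_k'/b_k\le1/2$. Moreover, $\varphi'$ vanishes outside $[1,2]$. Hence every $h_k$ is 2-Lipschitz in each variable, and so is $h^*$. $\square$

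To analyze a rule of the form (4), fix an environment in which action 1 has the largest mean. Let $\mu_i=\lambda\pi_i^e+\rho$. We may assume $\mu_1>0$, since otherwise there is no regret. Put $r_i=\mu_i/\mu_1$ and $\delta_i=1-r_i$.

Write $M_t=\max_j\theta_j^t$ and $h_i^t=h(M_t,\theta_i^t)$, and let $W_t\in[1/2,n]$ be the sum of the weights at $t$. Define a common clock and the exposure of action $i$ by
$$\sigma_t=\sum_{u<t}\frac{\mu_1}{W_u},\qquad\tau_i^t=\sum_{u<t}h_i^u\,(\sigma_{u+1}-\sigma_u).$$
The clock advances by at most 2 per period, so $\tau_i^t\le\sigma_t\le2t$. Since $p_i(\theta^t)\le h_i^t/W_t$, the regret in this environment is at most
$$\lambda^{-1}\sum_i\delta_i\,E\tau_i^T.\tag{6}$$

The next lemma is the only probabilistic estimate we need. Given $T$, put $\ell=3\log T$ and $\eta(x)=20\sqrt{\ell(x+\ell)}$. From now on $T$ is so large that $T\ge B_2$ and $M_0+e\le\ell$. In particular, $M_t\le2T$ for $t\le T$.

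**Lemma 7.** *For every admissible $h$, the event*
$$\mathcal E_T=\big\{\,|\theta_i^t-r_i\tau_i^t|\le\eta(\theta_i^t)\text{ for all }i\text{ and all }t\le T\,\big\}$$
*has probability at least $1-2n/T^2$.*

*Proof.* Fix $i$. Let $X_u=\mathbf 1\{a_u=i\}\,\xi_u(1+e^{-\theta_i^u})\in[0,2]$ and $S_t=\sum_{u<t}X_u$. The conditional means of these terms sum to $K_t=r_i\tau_i^t$. Since
$$\sum_u\mathbf 1\{a_u=i\}\,\xi_ue^{-\theta_i^u}\le\int_0^\infty e^{1-z}\,dz=e,$$
we have $|S_t-\theta_i^t|\le\ell$.

For $j=4,\dots,T$, the two processes $\exp(\pm(S_t-K_t)/j-2K_t/j^2)$ are supermartingales. This follows from $X_u^2\le2X_u$ and from $e^z\le1+z+z^2$ for $|z|\le1$. Each ever exceeds $e^\ell$ with probability at most $T^{-3}$. So, outside an event of probability $2n/T^2$,
$$|S_t-K_t|\le2K_t/j+j\ell$$
for all $i$, $j$ and $t$.

Using $K_t\le S_t+|S_t-K_t|$ and $j\ge4$, we get $|S_t-K_t|\le4S_t/j+2j\ell$. For $t\le T$, choose $j=\lceil\sqrt{S_t/\ell}\,\rceil+4\le T$. Then $|S_t-K_t|\le6\sqrt{\ell S_t}+10\ell$, which implies the claim. $\square$

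We return to $h=h^*$. Let $k\ge2$ be the index with
$$B_k\le T<B_{k+1},$$
and abbreviate $B=B_k$ and $L=L_k$. Then
$$\ell\le36L,\qquad L\le\tfrac12(\log T)^2,\qquad Z_{k-1}\le T^{1/12}.\tag{7}$$
In particular, $\eta\le\eta_j$ for $j\ge k-1$. In the next three lemmas, $C$ denotes an absolute constant that may change from line to line.

We first show that $G_j$ measures the progress of an action along wave $j$.

**Lemma 8.** *On $\mathcal E_T$, for $j\ge k-1$, every action $i$ and all $s\le t\le T$,*
$$\Big|G_j(\theta_i^t)-G_j(\theta_i^s)-r_i\sum_{u=s}^{t-1}\frac{h_i^u}{g_j(\theta_i^u)}(\sigma_{u+1}-\sigma_u)\Big|\le b_j(M_t)-\eta(M_t).$$

*Proof.* Let $v_u=1/g_j(\theta_i^u)-1$. This sequence is nonincreasing, lies in $[0,\sqrt{B_j}]$, and vanishes once $\theta_i^u\ge Z_j$. Propensities rise by at most 1 per period. So replacing $G_j(\theta_i^t)-G_j(\theta_i^s)$ by $\sum_{u=s}^{t-1}(1+v_u)(\theta_i^{u+1}-\theta_i^u)$ causes an error of at most $\sum_u(v_u-v_{u+1})\le\sqrt{B_j}$.

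With $D_u=\theta_i^u-r_i\tau_i^u$, what remains to be bounded is
$$(D_t-D_s)+\sum_{u=s}^{t-1}v_u(D_{u+1}-D_u).$$
The first term is at most $2\eta(M_t)$ in absolute value. The nonzero terms of the sum involve only propensities up to $\min\{M_t,Z_j+1\}$. Summation by parts bounds its absolute value by
$$2\sqrt{B_j}\,\eta(\min\{M_t,Z_j+1\})\le3\sqrt{B_j}\,\eta(\min\{M_t,Z_j\}).$$
The three bounds add up to at most $b_j(M_t)-\eta(M_t)$. $\square$

It follows that the best action is never dropped by wave $k-1$. The largest propensity is therefore an accurate reading of the clock.

**Lemma 9.** *Put $\omega_t=\sqrt{L\sigma_t}+T^{1/8}$. On $\mathcal E_T$, for all $t\le T$ and all $i$,*
$$M_t\le2\sigma_t+CL,\qquad b_{k-1}(M_t)\le C\omega_t,\qquad\theta_i^t\le r_i\sigma_t+C\omega_t,\qquad\sigma_t\le M_t+C\omega_t.$$

*Proof.* On $\mathcal E_T$ we have $\theta_i^t\le r_i\sigma_t+\eta(M_t)$, and hence $M_t\le\sigma_t+\eta(M_t)$. Together with (7), this gives the first inequality. By (7) again, $b_{k-1}(x)\le C(\sqrt{Lx}+T^{1/8})$, which gives the second. The third follows because $\eta\le b_{k-1}$.

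For the fourth, suppose that $h_1^u\ge g_{k-1}(\theta_1^u)$ for all $u<t$. This is vacuous at $t=0$. Lemma 8 with $s=0$ gives
$$G_{k-1}(\theta_1^t)\ge\sigma_t+\eta(M_t)-b_{k-1}(M_t)\ge M_t-b_{k-1}(M_t).\tag{8}$$
So the factor $\varphi$ in $h_{k-1}(M_t,\theta_1^t)$ equals 1, and $h_1^t\ge g_{k-1}(\theta_1^t)$. By induction, (8) holds for all $t\le T$. Its first inequality, with (5) and (7), yields $\sigma_t\le M_t+T^{1/8}+b_{k-1}(M_t)$. $\square$

We can now bound the exposure of an inferior action.

**Lemma 10.** *On $\mathcal E_T$, we have $\delta_i\tau_i^T\le Cf(T)$ for every $i$.*

*Proof.* Write $\delta=\delta_i$. If $\delta\le T^{-1/3}$, then $\delta\tau_i^T\le2T^{2/3}$. So assume $\delta>T^{-1/3}$. Say that wave $j$ is *active* at $t\le T$ if $h_j(M_t,\theta_i^t)>0$.

*Earlier waves.* If some wave $j\le k-1$ is active at $t$, then (5) and (7) give
$$M_t-\theta_i^t\le T^{1/8}+2b_{k-1}(M_t).$$
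By Lemma 9, $\delta\sigma_t\le C\omega_t$. Therefore
$$\sigma_t\le\bar\sigma:=C\big(L/\delta^2+T^{1/8}/\delta\big).\tag{9}$$

*Later waves.* For $j>k$ we have $\theta_i^t\le2T\le2B_j$. Hence
$$h_j(M_t,\theta_i^t)\le g_j(2B_j)\le4B_j^{-1/2}\le\min\{4T^{-1/2},\,g_k(0)\}.\tag{10}$$

*The current wave.* Let $s$ be the first time at which $\sigma_s>\bar\sigma$, or $T$ if that comes earlier. Then $\sigma_s\le\bar\sigma+2$, and $\theta_i^s\le C\bar\sigma$ by Lemma 9. By (9) and (10), $h_i^u\le g_k(\theta_i^u)$ for $s\le u<T$. So Lemma 8 gives
$$G_k(\theta_i^t)\le G_k(C\bar\sigma)+r_i\sigma_t+b_k(2T)\qquad\text{for }s\le t\le T.$$
If wave $k$ is active at such a $t$, then $M_t\le G_k(\theta_i^t)+2b_k(2T)$. By Lemma 9,
$$\delta\sigma_t\le G_k(C\bar\sigma)+3b_k(2T)+C\omega_t.$$

The last two terms are at most $CL\sqrt{BT}$, because $L_{k+1}=72L^2$ and (7) holds. For the first term, note that $\bar\sigma\le C(L/\delta^2+\sqrt T)$ and that $G_k(y)\le\sqrt{BT}+y/g_k(\sqrt T)$. Using $1/g_k\le\sqrt B$, we conclude that wave $k$ can be active at $t\in[s,T]$ only if
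$$\delta\sigma_t\le\Lambda:=C\Big(\frac{L}{\delta^2g_k(\sqrt T)}+L\sqrt{BT}\Big).\tag{11}$$

*Adding up.* Divide the periods into those before $s$, the later ones in which wave $k$ is active, and the rest. This gives
$$\delta\tau_i^T\le\min\{\delta\bar\sigma+2,\,2\delta T\}+g_k(2T)\min\{\Lambda+2,\,2\delta T\}+8\sqrt T.\tag{12}$$
The first term is at most $C(\sqrt{LT}+T^{1/8})\le C\sqrt T\log T$.

For the second term, put $z=L/\log T$. Since $T\ge B$, the definition of $g_k$ and (7) give
$$g_k(2T)\le Ce^{-z},\qquad g_k(\sqrt T)\ge e^{-2z}.\tag{13}$$
The second term of (12) is therefore at most a constant times
$$e^{-z}\min\{Le^{2z}/\delta^2,\ \delta T\}+e^{-z}L\sqrt{BT}.$$
Since $\min\{U,V\}\le U^{1/3}V^{2/3}$, the first summand is at most
$$e^{-z}(Le^{2z})^{1/3}T^{2/3}=(ze^{-z})^{1/3}f(T)\le f(T).$$
For the second summand, the inequality of arithmetic and geometric means gives
$$z+\frac{\log T}6=\frac{(\log B)^2}{2\log T}+\frac{\log T}6\ge\frac{\log B}{\sqrt3}.$$
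So this summand is at most $T^{2/3}LB^{1/2-1/\sqrt3}$. That is at most $CT^{2/3}$, because $L=\frac12(\log B)^2$ and $1/\sqrt3>1/2$. $\square$

The second main result follows from Lemmas 6, 7 and 10.

**Theorem 2.** *For every $n\ge2$, the rule $p^*$ satisfies Axioms 1–3. For every updating rule $(\lambda,\rho)$ of section 2 and every $\theta^0$, it is efficient, and there is a constant $C^*=C^*(n,\lambda,\theta^0)$ such that*
$$R_T(p^*)\le C^*\,T^{2/3}(\log T)^{1/3}\qquad\text{for all }T\ge2.$$

*Proof.* The axioms hold by Lemma 6. For $T$ above a threshold that depends only on $\theta^0$, Lemmas 7 and 10 give
$$\delta_iE\tau_i^T\le Cf(T)+4n/T$$
in every environment. The regret bound follows from (6). Smaller values of $T$ are absorbed in the constant.

For efficiency, fix an environment and an action $i$ with $\delta_i>0$. By the Borel–Cantelli lemma, almost surely $\mathcal E_T$ holds for all large $T$. Since $\sigma_T\ge\mu_1T/n$, inequality (9) shows that no earlier wave is active at time $T$ when $T$ is large. Later waves contribute at most $4T^{-1/2}$, by (10).

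If the current wave is active at $T$, then (11) implies $T=O(L\sqrt{BT})$, and so $B\ge\sqrt T$ for large $T$. In that case $z\ge(\log T)/8$, and (13) gives $g_k(2T)\le CT^{-1/8}$. Thus $p_i^*(\theta^T)\le2h_i^T\to0$. $\square$

When $n=2$ or $\rho=0$, Theorems 1 and 2 together show that $f(T)$ is the optimal order of regret under Axioms 1–3. The result is asymptotic. The constants in the construction are very large, and we have not tried to reduce them.

## 5 Relation to Other Procedures and Further Discussion

### 5.1 Proportional Choice

It is well known that proportional choice is slow when payoffs are close (see Beggs, 2005, and Lamberton and Pagès, 2008). The following calculation expresses this in terms of regret.

**Proposition 1.** *The rule $p_i=\theta_i/\sum_j\theta_j$ has $R_T(p)\ge e^{-4}p_2(\theta^0)\,T/\log T$ for all $T\ge8$.*

*Proof.* Let $\delta=1/\log T\le1/2$. Let action 2 pay $1-\delta$ and every other action pay 1, with certainty. The sum $S_t$ of the propensities is at least $t/2$. With $q_t=p_2(\theta^t)$ and $\xi=1-\lambda\delta$,
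$$E[q_{t+1}-q_t\mid\theta^t]=q_t(1-q_t)\Big(\frac{\xi}{S_t+\xi}-\frac1{S_t+1}\Big)\ge-\frac{2\delta}{t+2}\,q_t.$$
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we get $Eq_t\ge q_0(t+1)^{-4\delta}\ge e^{-4}q_0$ for $t<T$. Each choice of action 2 costs $\delta$. $\square$

### 5.2 A Known Horizon

Theorem 1 concerns a single rule used at all horizons. If the rule may depend on $T$, a version of the procedure of Vogel (1960) does much better. It all but abandons an action that trails the leader by a fixed margin.

**Proposition 2.** *For each $T\ge2$ there is a rule $p^{(T)}$ satisfying Axioms 1–3 with $R_T(p^{(T)})\le C'\sqrt{T\log T}$, where $C'$ depends only on $n$, $\lambda$ and $\theta^0$.*

*Proof.* It suffices to consider large $T$. Let $D=2\eta(2T)$, and use (4) with the admissible function
$$h(x,y)=\max\{\varphi((x-y)/D),\,1/T\}.$$
On $\mathcal E_T$ we have $\theta_i^t\le r_i\sigma_t+D/2$ for all $i$. If $h_1^u=1$ for all $u<t$, then $\theta_1^t\ge\sigma_t-D/2\ge M_t-D$, and so $h_1^t=1$. By induction, $M_t\ge\sigma_t-D/2$ for all $t\le T$.

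Hence $h_i^t>1/T$ implies $\delta_i\sigma_t\le3D$, and so $\delta_i\tau_i^T\le3D+4$. Now apply (6) and Lemma 7. $\square$

An unrestricted learner can dispense with knowledge of the horizon by restarting at times $1,2,4,\dots$. A reinforcement learner cannot erase her propensities. Theorem 1 and Proposition 2 show that, when $n=2$ or $\rho=0$, not knowing the horizon raises the exponent of her regret from $1/2$ to $2/3$.

### 5.3 Further Comparison with Literature

The expression $T^{2/3}(\log T)^{1/3}$ is familiar as the usual upper bound for procedures that explore on a fixed schedule (see Slivkins, 2019). Those procedures compare average payoffs, whereas our decision maker keeps only one total per action.

Lower bounds of order $T^{2/3}$ are known for deterministic truthful pay-per-click auctions, where incentives force exploration to be separated from exploitation (Devanur and Kakade, 2009; Babaioff, Sharma and Slivkins, 2014). No such separation is imposed here, and Proposition 2 shows that our bound cannot be obtained by looking at one horizon. Monotonicity in bids is also a different property from Axiom 2. It is compatible with regret of order $\sqrt T$ (Hu and Simchi-Levi, 2026).

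Closer in spirit, Cesa-Bianchi et al. (2017) show that logit choice based on average payoffs is suboptimal for every monotone schedule of learning rates. Their result concerns one functional form, while Theorem 1 assumes none.

Several of our tools are standard. Change of measure has been used for bandit lower bounds at least since Lai and Robbins (1985). Accumulating the reciprocal of a weight function, as in $G_k$, is a usual device for nonlinear urns (see Davis, 1990). Dropping an action when it leaves a confidence band is the idea of successive elimination (Even-Dar, Mannor and Mansour, 2006). The new steps are the propagation of blocking across time scales in section 3 and the monotone waves in section 4.

## 6 Conclusions

We have studied the best guarantee available to a decision maker who accumulates reinforcement and chooses anonymously and monotonically. With two actions, or when zero payoffs do not reinforce, the optimal order of her worst-case regret is $T^{2/3}(\log T)^{1/3}$. She can do much better than proportional choice. She cannot match an unrestricted learner, because the trials that reveal an action to be inferior also make her more inclined to return to it.

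For three or more actions we have not proved the lower bound when $\rho>0$, or when $p_i$ is only required to increase in $\theta_i$. The upper bound holds in both cases, and whether it can then be improved remains open.
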